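\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,bm,natbib}
\usepackage[boxruled]{algorithm2e}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\norm}[1]{\left\|#1\right\|}
\newcommand{\w}{\mathbf{w}}
\newcommand{\ws}{\mathbf{w}^*}
\newcommand{\x}{\mathbf{x}}
\newcommand{\g}{\mathbf{g}}
\newcommand{\uu}{\mathbf{u}}
\newcommand{\vv}{\mathbf{v}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\cc}{\mathbf{c}}
\newcommand{\hh}{\mathbf{h}}
\newcommand{\zz}{\mathbf{z}}
\newcommand{\al}{\bm{\alpha}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\HH}{\mathbf{H}}
\newcommand{\K}{\mathbf{K}}
\newcommand{\M}{\mathbf{M}}
\newcommand{\Sm}{\mathbf{S}}
\newcommand{\PP}{\mathbf{P}}
\newcommand{\U}{\mathbf{U}}
\newcommand{\D}{\mathbf{D}}
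\newcommand{\G}{\mathbf{G}}
\newcommand{\I}{\mathbf{I}}
\newcommand{\risk}{\mathcal{E}}

\title{The Lemniscate Scheme: Exact Anytime Rates For\\ Stochastic Gradient Methods On Least Squares}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
An average of the iterates of stochastic gradient descent (SGD) attains the statistical rate $\sigma^2d/T$ for least squares. The iterates themselves do not: Ge, Kakade, Kidambi and Netrapalli gave an instance on which they miss this rate infinitely often by nearly the condition number $\kappa$. This work determines, for each Hessian spectrum and with the exact constant, how good the points queried by a stochastic gradient method can be.

The answer is $\Lambda/T$, where $\Lambda$ is the value of an extremal problem for Green functions in the complex plane. First, every method that combines past gradients linearly has cumulative error at least $(\Lambda-o(1))\log T$. Second, a scheme built from a polynomial lemniscate has expected error at most $(\Lambda+\varepsilon)/T$ at every large time $T$, and this guarantee extends to smooth strongly convex objectives. Third, on high dimensional Gaussian problems the same constant is optimal among all first order algorithms, however adaptive. Finally, $\Lambda$ is evaluated for clustered and for Wishart spectra. On the instance of Ge et al., the true loss relative to the statistical rate is $(1+o(1))\log\kappa/\log\log\kappa$, exponentially less than the loss of SGD.
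\end{abstract}

\section{Introduction}

A stochastic gradient method that may be stopped at any time, or whose current model is in use while it trains, is judged by the points at which it queries gradients. Classical efficiency theory concerns a different point, the average of the iterates \citep{Ruppert88,PJ92}. For least squares with Hessian $\HH$ and gradient noise covariance $\Sigma$, the squared $\HH$-norm error of that average is $(1+o(1))\tr(\HH^{-1}\Sigma)/T$, and this constant is optimal on each instance. The present paper finds the corresponding constant for the query points.

{\bf Stepsize schedules:} \citet{GKKN19} showed that geometrically decaying stepsizes bring SGD's final iterate within a logarithmic factor of the statistical rate when $T$ is known. Their Theorem 4 shows that, without a horizon, any sequence of stepsizes below a stability threshold loses a factor $\Omega(\kappa/\log\kappa)$ infinitely often. The proof uses a Hessian with eigenvalues $1$ and $\kappa$, and it applies only to the SGD recursion.

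{\bf Noiseless quadratics:} Without noise, there is a sharp theory for general spectra. If the eigenvalues are known to lie in a compact set $E$ of positive capacity, the best asymptotic contraction per gradient is $e^{-g_E(0)}$, where $g_E$ is the Green function of $E$ \citep{DTT98}. The contrast suggests the following question:

\begin{quote}
``Given the spectrum of a least squares problem, what is the best anytime rate for the query points of a stochastic gradient method, and which method attains it?''
\end{quote}

The answer is $\Lambda/T$, where
\begin{equation}\label{eq:intro}
\Lambda=\inf_{E}\ \frac{1}{\pi\, g_E(0)}\int_{\C} g_E(z)\,\tr\!\left(\Sigma\,\HH\,|z\I-\HH|^{-4}\right)dA(z).
\end{equation}
Here $dA$ is area measure, and $E$ ranges over compact sets that are symmetric about the real axis, contain the spectrum in their interior, and have $g_E(0)>0$.

\begin{table}[t]
\centering\renewcommand{\arraystretch}{1.6}
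\begin{tabular}{|c|c|c|}\hline
Spectrum & SGD, best stepsize $c/t$ & Optimal (this work, Theorem~\ref{thm:values})\\\hline
$\{1,\kappa\}$, as in \citet{GKKN19} & $\Theta(\kappa)$ & $(1+o(1))\frac{\log\kappa}{\log\log\kappa}$\\\hline
$\{1,q,\dots,q^{N-1}\}$, $N$ fixed & $\Theta(\kappa)$ & $\frac{1+o(1)}{N!}\left(\frac{2\log q}{\log\log q}\right)^{N-1}$\\\hline
Wishart, $d\to\infty$ & $\Theta(\kappa)$ & $\frac{(\sqrt\kappa+1)^2}{4\sqrt\kappa}$\\\hline
\end{tabular}
\caption{Anytime error of the query points divided by the statistical rate $\sigma^2d/T$, for $\Sigma=\sigma^2\HH$. In the first two rows all eigenvalues have equal multiplicity. The middle column follows from \eqref{eq:sgd}.}\label{tab:main}
\end{table}

\paragraph{Our contributions:}
\begin{itemize}
\item {\em A lower bound for each instance:} Every method that combines past gradients linearly, with any amount of memory, has cumulative error at least $\Lambda\log T-O(\log\log T)$ (Theorem~\ref{thm:lower}).
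\item {\em A matching scheme:} Algorithm~\ref{alg:main} has expected error at most $(\Lambda+\varepsilon)/T$ at all large times (Theorem~\ref{thm:upper}). With a safeguard, it does so on smooth strongly convex objectives, with $\Lambda$ computed at the minimizer (Theorem~\ref{thm:convex}).
\item {\em Optimality among all algorithms:} On Gaussian problems whose dimension is large compared with the number of steps, no first order algorithm improves on the constant $\Lambda$ (Theorem~\ref{thm:all}).
\item {\em Explicit values:} Table~\ref{tab:main} shows that spectra with the same condition number can have exponentially different anytime losses (Theorem~\ref{thm:values}).
\end{itemize}

{\bf Related work:}
The closest results are Theorem 4 of \citet{GKKN19} and the work of \citet{LR79}, who studied the cumulative squared error of the query points in one dimension. \citet{Wei87} obtained efficiency in this sense in any fixed dimension by estimating the full Jacobian. Our constant applies when such a matrix is not used, or cannot yet be learned.

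{\em Final iterates and anytime guarantees:} For a known horizon, \citet{PYZ22} design stepsizes from the Hessian spectrum. For non-smooth problems, \citet{KS26} determine the anytime rate of stepsize schedules, confirming a conjecture of \citet{JNN19}. \citet{Defazio24} and \citet{Meterez26} dispense with the horizon by reporting an average. \citet{LMWJ22} and \citet{JP26} approach statistical efficiency through variance reduction, which evaluates one sample at two points. In our model each sample is used once.

{\em Noise amplification:} \citet{MRJ22} and \citet{VL21} study the tradeoff between speed and stationary variance for methods with constant coefficients. \citet{WCJG24} derive optimal noiseless rates from the gain margin problem of control theory. Our bounds allow arbitrary time-varying coefficients.

{\em Techniques:} Spectrum-dependent noiseless rates are treated by \citet{DTT98} and, for the Marchenko--Pastur law, by \citet{PS20}. Both of our main proofs use the fact that a rank one perturbation can spread the eigenvalues of a nilpotent matrix along a curve, which is familiar from pseudospectra \citep{TE05}. The passage to arbitrary algorithms uses a rotation argument going back to \citet{NY83}; see \citet{Chewi23} for a randomized form.

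{\bf Paper organization:} Section~\ref{sec:setup} defines the model and the constant $\Lambda$. Section~\ref{sec:main} states the results, and Section~\ref{sec:conc} discusses their limits. All proofs are in the appendix.

\section{Problem Setup}\label{sec:setup}

\textbf{Notation}: We write $\norm{\cdot}$ for the Euclidean and operator norms, $\norm{\cdot}_F$ for the Frobenius norm, $\norm{\vv}_\HH^2=\vv^\top\HH\vv$, and $\log_+=\max(\log,0)$. Logarithms are natural.

The objective is $f(\w)=\frac12\E(y-\langle\w,\x\rangle)^2$ on $\R^d$. We assume $\E[y\mid\x]=\langle\ws,\x\rangle$ and
\[
\HH=\E[\x\x^\top]\succ0,\qquad \Sigma=\E[(y-\langle\ws,\x\rangle)^2\x\x^\top]\succ0,\qquad \E[\norm{\x}^2\x\x^\top]\preceq R^2\HH .
\]
A query $\w_t$ is answered by $\g_t=-(y_t-\langle\w_t,\x_t\rangle)\x_t$, computed on a fresh sample. Write $\g_t=\HH(\w_t-\ws)+\bm\zeta_t$. Given the past, $\bm\zeta_t$ has mean zero and covariance
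\begin{equation}\label{eq:noise}
\Sigma+\Delta(\w_t),\qquad\text{where}\quad \Delta(\w)\succeq0,\quad \tr\Delta(\w)\le R^2\norm{\w-\ws}_\HH^2 .
\end{equation}
Indeed, $\Delta(\w)$ is the covariance of $\x\x^\top(\w-\ws)$. Theorems~\ref{thm:lower} and~\ref{thm:upper} use only these properties of the oracle. The error at time $t$ is
\[
\risk_t=\E\norm{\w_t-\ws}_\HH^2=2\,(\E f(\w_t)-f(\ws)).
\]

A {\em linear method} starts at $\w_1=0$ and queries
\[
\w_t=-\sum_{s<t}K_{ts}\,\g_s .
\]
The real coefficients $K_{ts}$ may depend on the instance and may be random, but they are independent of the samples. This class contains SGD with arbitrary stepsizes, heavy ball and Nesterov momentum, weight decay, batch size schedules, and restarts from averages. We assume $\ws\ne0$.

Let $\lambda_1<\dots<\lambda_N$ be the distinct eigenvalues of $\HH$, with spectral projections $\PP_k$, and let $\kappa=\lambda_N/\lambda_1$. Put
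\[
s_k=\lambda_k\tr(\PP_k\Sigma)>0,\qquad \varrho(z)=\frac1\pi\sum_{k=1}^N\frac{s_k}{|z-\lambda_k|^4}.
\]
A real polynomial $p$ is {\em admissible} if $|p(\lambda_k)|<1<|p(0)|$ for all $k$. Define
\begin{equation}\label{eq:Lambda}
J(p)=\frac{1}{\log|p(0)|}\int_\C\log_+|p|\;\varrho\,dA,\qquad \Lambda=\Lambda(\HH,\Sigma)=\inf_{p\text{ admissible}}J(p).
\end{equation}
Appendix~\ref{app:prelim} shows that this agrees with \eqref{eq:intro}, and that $\tr(\HH^{-1}\Sigma)\le\Lambda<\infty$.

\section{Main results}\label{sec:main}

\subsection{A lower bound for every linear method}\label{sec:lower}

\begin{theorem}\label{thm:lower}
There is a constant $C$, depending only on $\HH,\Sigma,\ws$, such that every linear method satisfies, for all $T\ge3$,
\[
\sum_{t=1}^T\risk_t\ \ge\ \Lambda\,(\log T-3\log\log T)-C .
\]
In particular, $\limsup_{T\to\infty}T\risk_T\ge\Lambda$.
\end{theorem}

Since $C$ does not depend on the method, the cumulative bound also holds for methods tuned to $T$. The proof views the coefficients as a nilpotent matrix $\K$. Small bias forces $\K$ to be large, while small variance forces $\K(\I+z\K)^{-1}$ to be small when $z$ is an eigenvalue of $\HH$. A rescaled matrix element of $\K(\I+z\K)^{-1}$ is therefore an admissible polynomial $p$. The points of its lemniscate $\{|p|=1\}$ correspond to eigenvalues of rank one perturbations, and Schur's inequality bounds $J(p)$ in terms of the variance.

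\subsection{Optimality of the lemniscate scheme}\label{sec:upper}

Schur's inequality is an equality for normal matrices, so the argument can be reversed. We start from a normal matrix with eigenvalues on a lemniscate and make its inverse nilpotent by a rank one change. Algorithm~\ref{alg:main} runs the resulting matrix on epochs of geometrically growing length.

\begin{algorithm}[t]
\caption{Lemniscate scheme}\label{alg:main}
\KwIn{strictly lower triangular $\K\in\R^{n\times n}$, $\al\in\R^n$ with nonzero entries, $\gamma>1$, $\tau_0>0$}
Set $t_0=\norm{\al}^2/(\gamma-1)$ and $t_i=t_{i-1}+\alpha_i^2$, so that $t_n=\gamma t_0$\;
Draw $\theta$ uniformly from $[0,1)$, set $\uu\gets0$, and query $0$ at all times $t<\tau_0\gamma^\theta t_0$\;
\For{epoch $\ell=0,1,2,\dots$}{
$\tau\gets\tau_0\gamma^{\ell+\theta}$\;
\For{phase $i=1,\dots,n$}{
$\vv_i\gets\uu-\sum_{j<i}K_{ij}(\alpha_j/\alpha_i)\,\bar\g_j$\;
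query $\vv_i$ at all integer times in $[\tau t_{i-1},\tau t_i)$, and let $\bar\g_i$ be the mean response\;}
$\uu\gets\sum_i\alpha_i^2\vv_i/\norm{\al}^2$\;}
\end{algorithm}

\begin{theorem}\label{thm:upper}
For every $\varepsilon>0$ there are inputs, depending only on $(\lambda_k,s_k)_{k\le N}$, $R^2$ and $\varepsilon$, for which Algorithm~\ref{alg:main} satisfies
\[
\risk_T\le\frac{\Lambda+\varepsilon}{T}\qquad\text{for all }T\ge T_0 .
\]
With $\theta$ fixed to $0$, it satisfies $\sum_{t\le T}\risk_t\le(\Lambda+\varepsilon)\log T+C$ for all $T$. The constants $T_0$ and $C$ depend only on the same quantities and on $\norm{\ws}_\HH$.
\end{theorem}

Algorithm~\ref{alg:main} is a linear method whose memory does not grow with $T$. Taking infima over linear methods, the two theorems give
\[
\inf\ \limsup_{T\to\infty}\,T\risk_T\ =\ \inf\ \limsup_{T\to\infty}\frac{1}{\log T}\sum_{t\le T}\risk_t\ =\ \Lambda .
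\]
Polynomials of degree one recover SGD. For $p(z)=(c-z)/(c-a)$ with $0<a<\lambda_1$,
\begin{equation}\label{eq:sgd}
\lim_{c\to\infty}J(p)=\sum_k\frac{s_k}{4a(\lambda_k-a)},
\end{equation}
which is the classical asymptotic constant for the stepsizes $1/(2at)$ \citep{Sacks58}.

The guarantee persists when the objective is only locally quadratic.

\begin{theorem}\label{thm:convex}
Let $f$ be $\mu$-strongly convex and $L$-smooth, and let $\nabla f$ have derivative $\HH$ at the minimizer $\ws$. Suppose a query $\w$ returns $\nabla f(\w)+\bm\zeta$, where $\bm\zeta$ is drawn afresh from a law depending on $\w$. Assume that $\E\bm\zeta=0$, that $\E\norm{\bm\zeta}^4\le C(1+\norm{\w-\ws}^4)$, and that the covariance of $\bm\zeta$ tends to $\Sigma\succ0$ as $\w\to\ws$. Then for every $\varepsilon>0$, a safeguarded form of Algorithm~\ref{alg:main} satisfies
\[
\limsup_{T\to\infty}\ 2T\,(\E f(\w_T)-f(\ws))\le\Lambda(\HH,\Sigma)+\varepsilon .
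\]
\end{theorem}

\subsection{Adaptivity does not help in high dimension}\label{sec:all}

A {\em first order algorithm} chooses $\w_t$ as an arbitrary measurable function of $\g_1,\dots,\g_{t-1}$ and a random seed. Coordinatewise adaptive methods and quasi-Newton methods are examples. Given enough steps, such an algorithm can learn $\HH$, so a lower bound must let the dimension grow with $T$.

Fix $\HH\succ0$, $\ws\neq0$ and $\sigma>0$, and let $\Lambda=\Lambda(\HH,\sigma^2\HH)$. We repeat the spectrum $m$ times and rotate it. For an orthogonal matrix $\U$ of order $md$, let
\[
\x\sim\mathcal N\big(0,\U(\HH\otimes\I_m)\U^\top\big),\qquad y\mid\x\sim\mathcal N\big(\langle\U(\ws\otimes\mathbf e_1),\x\rangle,\sigma^2\big).
\]
Each query returns the mean gradient of $B$ fresh samples. Let $\mathcal R_T=2\sum_{t\le T}(f(\w_t)-\min f)$.

\begin{theorem}\label{thm:all}
For every $\varepsilon\in(0,1)$ there is $\delta>0$, depending only on $\varepsilon,\HH,\ws,\sigma$, such that the following holds whenever $T\le\delta m$, $B\ge\delta^{-1}\log(2T)$ and $BT/m\ge1/\delta$.
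\begin{itemize}
\item \textbf{Lower bound}: If $\U$ is Haar distributed, then every first order algorithm satisfies, with probability at least $1-\varepsilon$,
\[
\mathcal R_T\ge(1-\varepsilon)\,\Lambda\,\frac mB\log\frac{BT}{m}.
\]
\item \textbf{Upper bound}: If $B$ divides $m$, then one linear method satisfies $\E\mathcal R_T\le(1+\varepsilon)\Lambda\frac mB\log\frac{BT}{m}$ for every $\U$.
\end{itemize}
\end{theorem}

The algorithm may know everything about the instance except $\U$. The factor $m/B$ is only a normalization, since the statistical rate for this problem is $(m/B)\,\sigma^2d/t$.

\subsection{The constant for clustered and Wishart spectra}\label{sec:values}

\begin{theorem}\label{thm:values}
Let $\Sigma=\sigma^2\HH$.
\begin{itemize}
\item \textbf{Clustered case}: Let $\lambda_k=q^{k-1}$ have multiplicity $d_k$, where $N$ and $d_1,\dots,d_N$ are fixed. As $q\to\infty$,
\[
\Lambda=(1+o(1))\,\frac{\sigma^2d_N}{(N-1)!}\left(\frac{2\log q}{\log\log q}\right)^{N-1}.
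\]
\item \textbf{Wishart case}: Let $0<\rho<1$. Suppose that, as $d\to\infty$, the eigenvalue distribution of $\HH$ tends to the Marchenko--Pastur law with mean $1$ and ratio $\rho^2$, and the extreme eigenvalues tend to $(1\pm\rho)^2$. Then, with $\kappa=(1+\rho)^2/(1-\rho)^2$,
\[
\frac{\Lambda}{\sigma^2d}\ \longrightarrow\ \frac1{1-\rho^2}=\frac{(\sqrt\kappa+1)^2}{4\sqrt\kappa}.
\]
\end{itemize}
\end{theorem}

The spectrum used by \citet{GKKN19} has $N=2$ and $d_1=d_2$. Most of the loss that they exhibit is thus specific to SGD, and a factor $(1+o(1))\log\kappa/\log\log\kappa$ of it remains for every linear method.

\section{Conclusions and Discussion}\label{sec:conc}

The constant $\Lambda(\HH,\Sigma)$ plays the role for query points that $\tr(\HH^{-1}\Sigma)$ plays for estimators. It depends on the whole spectrum, and gaps between eigenvalues can reduce it exponentially.

The results have three limits. They are asymptotic, and we have not optimized the memory or the burn-in time of Algorithm~\ref{alg:main}. The scheme is designed from the eigenvalues and the noise weights, although it needs no eigenvectors. Finally, the bound at each individual time averages over the offset $\theta$. For deterministic coefficients we have determined the cumulative constant, but we do not know when the best value of $\limsup T\risk_T$ is also $\Lambda$.

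\appendix
\section{Preliminaries}\label{app:prelim}

For a nilpotent matrix $\K$, write
\[
\Sm_k=(\I+\lambda_k\K)^{-1},\qquad \M_k=\K\Sm_k,\qquad V(\K)=\sum_ks_k\norm{\M_k}_F^2 .
\]
For a nonconstant polynomial $p$ with $|p(\lambda)|<1$, write
\[
I_\lambda(p)=\frac1\pi\int_\C\frac{\log_+(|p(z)|^2)}{|z-\lambda|^4}\,dA(z).
\]
For admissible $p$ we then have $J(p)=\sum_ks_kI_{\lambda_k}(p)/\log(p(0)^2)$. We often substitute $\omega=1/(\lambda-z)$, for which $dA(\omega)=|z-\lambda|^{-4}dA(z)$.

\begin{lemma}[Lemniscate formula]\label{lem:roots}
With roots counted by multiplicity,
\[
I_\lambda(p)=\frac1{2\pi}\int_0^{2\pi}\sum_{r:\,p(r)=e^{i\varphi}}\frac{1}{|r-\lambda|^2}\ d\varphi .
\]
\end{lemma}
\begin{proof}
Let $r_j$ be the roots of $p=e^{i\varphi}$, and let $\omega_j=1/(\lambda-r_j)$. Since $|p|<1$ near $\lambda$, there is $A$ such that $|p(z)|<1$ whenever $|\omega|\ge A$. In particular $|\omega_j|<A$. Factoring $p-e^{i\varphi}$ gives
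\begin{equation}\label{eq:factor}
\frac{p(z)-e^{i\varphi}}{p(\lambda)-e^{i\varphi}}=\prod_j\left(1-\frac{\omega_j}{\omega}\right).
\end{equation}
The mean of $\log|1-\omega_j/\omega|$ on the circle $|\omega|=t$ is $\log_+(|\omega_j|/t)$. Hence
\[
\frac1\pi\int_{|\omega|<A}\log|1-\omega_j/\omega|^2\,dA(\omega)=4\int_0^{|\omega_j|}t\log\frac{|\omega_j|}{t}\,dt=|\omega_j|^2 .
\]
Sum over $j$ and average over $\varphi$. Fubini's theorem applies because the integrals converge absolutely, uniformly in $\varphi$. The mean of $\log|a-e^{i\varphi}|$ is $\log_+|a|$, so the logarithm of the modulus of \eqref{eq:factor} has mean $\log_+|p(z)|$.
\end{proof}

For $p(z)=(c-z)/(c-a)$, the lemma gives $I_\lambda(p)=((c-a)^2-(c-\lambda)^2)^{-1}$. Since $\log(p(0)^2)\sim2a/c$, this proves \eqref{eq:sgd}.

Next, let $h\ge0$ be subharmonic on $\C$, and let $z_0\ne\lambda$. The mean value inequality in the variable $\omega$, on the disc with center $\omega_0=1/(\lambda-z_0)$ and radius $|\omega_0|$, gives
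\begin{equation}\label{eq:mean}
\frac{h(z_0)}{|z_0-\lambda|^2}\le\frac1\pi\int_\C\frac{h(z)}{|z-\lambda|^4}\,dA(z).
\end{equation}
Taking $z_0=0$ and $h=\log_+|p|$ shows that $\Lambda\ge\sum_ks_k/\lambda_k^2=\tr(\HH^{-1}\Sigma)$.

For a compact set $E$ with nonempty interior, $g_E$ denotes the Green function of the unbounded component of $\C\setminus E$ with pole at infinity, extended by zero.

\begin{lemma}\label{lem:green}
Formulas \eqref{eq:intro} and \eqref{eq:Lambda} define the same number.
\end{lemma}
\begin{proof}
If $p$ is admissible, then $E=\{|p|\le1\}$ is allowed in \eqref{eq:intro}, and $g_E=\log_+|p|/\deg p$.

For the converse we use Bernstein's lemma \citep[Theorem 5.5.7]{Ransford95}. It states that a polynomial $F$ of degree $n$ with $\max_E|F|=1$ satisfies $\log|F|\le ng_E$, and that the Fekete polynomials $F_n$, normalized in this way, satisfy $n^{-1}\log|F_n|\to g_E$ on the unbounded component of $\C\setminus E$. Let $p_n(z)=F_n(z)\overline{F_n(\bar z)}$. This polynomial is real, and $|p_n|<1$ in the interior of $E$ by symmetry and the maximum principle. Moreover $\log_+|p_n|\le2ng_E$ and $\log|p_n(0)|\sim2ng_E(0)$. Thus $p_n$ is eventually admissible, and $\limsup J(p_n)\le\int g_E\varrho\,dA/g_E(0)$.
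\end{proof}

\section{Proofs of results in Section~\ref{sec:lower}}

\begin{lemma}\label{lem:matrix}
There is a constant $C$, depending only on $(\lambda_k,s_k)_{k\le N}$, with the following property. For every real nilpotent matrix $\K$ of any order $n$, every $j\le N$, and every $\al\in\R^n$ with $Y=\norm{\al}^2\ge3$,
\[
\norm{\Sm_j\al}^2+V(\K)\ge\Lambda(\log Y-3\log\log Y)-C .
\]
\end{lemma}
\begin{proof}
We may assume that $Y$ is large and that the left side is at most $\Lambda\log Y$. Then there is $A=O(\log Y)$ with $A\ge\max(1,2\norm{\M_k},\norm{\M_k}^2)$ for all $k$. Also, the identity $\al=(\I+\lambda_j\K)\Sm_j\al$ gives
\[
1+\lambda_j\norm{\K}\ge\sqrt{Y/(\Lambda\log Y)} .
\]
Choose real unit vectors with $\vv^\top\K\uu=\norm{\K}$, and set
\[
p(z)=A^{-1}\,\vv^\top\K(\I+z\K)^{-1}\uu .
\]
This is a real polynomial, because $\K$ is nilpotent. It satisfies $|p(\lambda_k)|\le1/2$ and $p(0)^2\ge cY/\log^3Y>1$, where $c>0$ is a constant. So $p$ is admissible.

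Fix $k$, and abbreviate $\lambda=\lambda_k$, $\M=\M_k$ and $\omega=1/(\lambda-z)$. Then
\[
\K(\I+z\K)^{-1}=\M(\I-\M/\omega)^{-1}=\M+\M(\omega\I-\M)^{-1}\M .
\]
Therefore $p(z)=p(\lambda)+\cc^\top(\omega\I-\M)^{-1}\bb$, where $\bb=\M\uu/A$ and $\cc=\M^\top\vv$ satisfy $\norm{\bb}\norm{\cc}\le1$. Put $a_\varphi=1/(e^{i\varphi}-p(\lambda))$. Since $\M$ is nilpotent, the determinant formula for a rank one update gives
\[
\det\big(\omega\I-\M-a_\varphi\bb\cc^\top\big)=\omega^n\big(1-a_\varphi(p(z)-p(\lambda))\big)=\omega^n\,\frac{p(z)-e^{i\varphi}}{p(\lambda)-e^{i\varphi}} .
\]
By \eqref{eq:factor}, the nonzero eigenvalues of $\M+a_\varphi\bb\cc^\top$ are the numbers $1/(\lambda-r)$ with $p(r)=e^{i\varphi}$. Schur's inequality bounds the sum of their squared moduli by the squared Frobenius norm:
\[
\sum_{r:\,p(r)=e^{i\varphi}}|r-\lambda|^{-2}\le\norm{\M+a_\varphi\bb\cc^\top}_F^2 .
\]
Over $\varphi$, the mean of $a_\varphi$ is $0$, and the mean of $|a_\varphi|^2$ is $1/(1-p(\lambda)^2)\le2$. Lemma~\ref{lem:roots} now yields $I_{\lambda_k}(p)\le\norm{\M_k}_F^2+2$. Consequently
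\[
\Lambda\log(p(0)^2)\le\sum_ks_kI_{\lambda_k}(p)\le V(\K)+2\sum_ks_k ,
\]
and the lower bound on $p(0)^2$ finishes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Condition on the coefficients, and let $\K=(K_{ts})_{t,s\le T}$, which is strictly lower triangular. Fix a unit eigenvector of $\HH$ with eigenvalue $\lambda_k$. Let $w^*\in\R$ and $\mathbf e,\bm\zeta\in\R^T$ be the coordinates along it of $\ws$, of the errors $\w_t-\ws$, and of the noises. Then $\mathbf e=-w^*\one-\K(\lambda_k\mathbf e+\bm\zeta)$, that is,
\[
\mathbf e=-w^*\Sm_k\one-\M_k\bm\zeta .
\]
The entries of $\bm\zeta$ are martingale differences, and they are square integrable by \eqref{eq:noise} and induction. Summing over an eigenbasis and using $\Delta\succeq0$, we get
\[
\sum_{t\le T}\risk_t\ge\sum_k\lambda_k\norm{\PP_k\ws}^2\norm{\Sm_k\one}^2+V(\K).
\]
Choose $j$ with $\PP_j\ws\ne0$, and apply Lemma~\ref{lem:matrix} with $\al=\sqrt{\lambda_j}\norm{\PP_j\ws}\one$. Bounded values of $T$ are absorbed into $C$.
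\end{proof}

\section{Proofs of results in Section~\ref{sec:upper}}

\begin{lemma}[From lemniscates to nilpotent matrices]\label{lem:build}
Let $p$ be admissible, with no critical value of modulus one. There are $c>0$ and real strictly lower triangular matrices $\K^{(\nu)}$ such that, as $\nu\to\infty$,
\[
\|\K^{(\nu)}\|\ge c\,|p(0)|^\nu,\qquad \|\M_k^{(\nu)}\|_F^2\le(I_{\lambda_k}(p)+o(1))\,\nu\quad\text{for all }k .
\]
\end{lemma}
\begin{proof}
Let $P=p^\nu$ and $n=\nu\deg p$. The roots $r_1,\dots,r_n$ of $P=1$ lie on the compact set $\{|p|=1\}$, which avoids $0$, the $\lambda_k$, and the zeros of $p'$. Thus they are simple, and $|P'(r_j)|=\nu|p'(r_j)|=\Theta(\nu)$ uniformly in $j$. By partial fractions,
\[
\frac1{1-P(z)}=\sum_j\frac{1}{P'(r_j)(r_j-z)}=\cc^\top(\D-z\I)^{-1}\bb ,
\]
where $\D=\operatorname{diag}(r_j)$, $b_j=|P'(r_j)|^{-1/2}$ and $c_j=1/(b_jP'(r_j))$. Both $\bb$ and $\cc$ have norm $\Theta(1)$.

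The nonreal triples $(r_j,b_j,c_j)$ occur in conjugate pairs. Let $\mathbf W$ be the unitary matrix that acts by $\frac1{\sqrt2}\left(\begin{smallmatrix}1&1\\-i&i\end{smallmatrix}\right)$ on each pair and fixes the other coordinates. Replace $\D,\bb,\cc^\top$ by $\mathbf W\D\mathbf W^*,\mathbf W\bb,\cc^\top\mathbf W^*$. These are real, and $\D$ remains normal.

The bordered matrix
\[
\mathbf A(z)=\begin{pmatrix}\D-z\I&\bb\\\cc^\top&0\end{pmatrix}
\]
has determinant $-\prod_j(r_j-z)/(1-P(z))$, which is a nonzero constant. Let $-\G(z)$ be the upper left $n\times n$ block of $\mathbf A(z)^{-1}$. For $z\notin\{r_j\}$, block inversion gives
\begin{equation}\label{eq:G}
\G(z)=-(\D-z\I)^{-1}+(1-P(z))\,(\D-z\I)^{-1}\bb\cc^\top(\D-z\I)^{-1}.
\end{equation}
Set $\K=\G(0)$. The upper left block of the identity
\[
\mathbf A(z)^{-1}-\mathbf A(0)^{-1}=\mathbf A(z)^{-1}(\mathbf A(0)-\mathbf A(z))\mathbf A(0)^{-1}
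\]
reads $\G(z)(\I+z\K)=\K$. Hence $(\I-z\G(z))(\I+z\K)=\I$ for every $z\in\C$. It follows that $\K$ is nilpotent and that $\M_k=\G(\lambda_k)$.

At $z=0$, the first term of \eqref{eq:G} has norm $O(1)$ and the second has norm $\Theta(|p(0)|^\nu)$. This gives the bound on $\norm{\K}$. At $z=\lambda_k$, the second term has Frobenius norm $O(1)$, and the squared Frobenius norm of the first is
\[
\sum_{l=1}^\nu\ \sum_{r:\,p(r)=e^{2\pi il/\nu}}|r-\lambda_k|^{-2}.
\]
This is $\nu$ times a Riemann sum for the integral in Lemma~\ref{lem:roots}, whose integrand is continuous. Finally, a real nilpotent matrix is strictly lower triangular in a suitable real orthonormal basis, and this change of basis preserves the norms in question.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Let $\varepsilon\le1/8$. It suffices to prove both bounds with $\Lambda+\varepsilon$ replaced by $(1+\varepsilon)(1+5\varepsilon)(\Lambda+\varepsilon)$.

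\textbf{Choice of inputs}: Take an admissible $p$ with $J(p)<\Lambda+\varepsilon$. After multiplying it by a number slightly below one, we may assume that no critical value has modulus one. Let $\K=\K^{(\nu)}$ be given by Lemma~\ref{lem:build}. Choose a unit vector $\mathbf a$ with $\norm{\K\mathbf a}=\norm{\K}$, and put $\al=\K\mathbf a+\mathbf a'$, where $\norm{\mathbf a'}\le1$ is chosen to make every entry nonzero. Define
\[
\beta_i=\sum_k(\Sm_k\al)_i^2,\qquad V_i=\sum_ks_k\sum_j(\M_k)_{ij}^2,\qquad \beta=\sum_i\beta_i,\qquad V=\sum_iV_i,\qquad \gamma=\frac{\varepsilon\norm{\al}^2}{\beta}.
\]
Since $\Sm_k\al=\M_k\mathbf a+(\I-\lambda_k\M_k)\mathbf a'$, we have $\beta=O(\nu)$. Thus $\log\gamma\ge\nu\log(p(0)^2)-O(\log\nu)$, while $V\le\nu(\sum_ks_kI_{\lambda_k}(p)+o(1))$. Fix $\nu$ so large that
\begin{equation}\label{eq:ratio}
\gamma>1\qquad\text{and}\qquad V/\log\gamma\le\Lambda+\varepsilon .
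\end{equation}
Take $\tau_0$ so large that the length $n_i$ of phase $i$ is always within a factor $1+\varepsilon$ of $\tau\alpha_i^2$.

\textbf{One epoch}: Condition on $\theta$, and put
\[
D=\tau\,\E\norm{\uu-\ws}_\HH^2,\qquad Q_i=\tau\alpha_i^2\,\E\norm{\vv_i-\ws}_\HH^2,\qquad Q=\sum_iQ_i ,
\]
where $\uu$ is the starting point of the epoch. These quantities are finite by \eqref{eq:noise} and induction. Along a unit eigenvector with eigenvalue $\lambda_k$, let $e$ be the coordinate of $\uu-\ws$, let $X_i$ be that of $\alpha_i(\vv_i-\ws)$, and let $Z_i$ be that of $\alpha_i$ times the mean noise in phase $i$. The update reads $X=e\al-\K(\lambda_kX+Z)$, so
\begin{equation}\label{eq:epoch}
X=e\,\Sm_k\al-\M_kZ .
\end{equation}
Each $Z_j$ has mean zero given the history before phase $j$. Summing over an eigenbasis gives
\[
Q_i\le\beta_iD+\sum_{k,j}(\M_k)_{ij}^2\,\frac{\tau\alpha_j^2}{n_j}\Big(s_k+\lambda_k\E\tr(\PP_k\Delta(\vv_j))\Big).
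\]
By \eqref{eq:noise}, $\E\tr\Delta(\vv_j)\le R^2Q_j/(\tau\alpha_j^2)$. After increasing $\tau_0$, we obtain
\begin{equation}\label{eq:Qi}
Q_i\le\beta_iD+(1+\varepsilon)V_i+\varepsilon Q/n .
\end{equation}
Mark the quantities of the next epoch with a plus sign. By convexity of $\norm{\cdot}_\HH^2$,
\begin{equation}\label{eq:D}
\beta D^+\le\beta\gamma Q/\norm{\al}^2=\varepsilon Q .
\end{equation}
Summing \eqref{eq:Qi} over $i$ gives $(1-\varepsilon)Q^+\le\varepsilon Q+(1+\varepsilon)V$. This recursion is a contraction with fixed point $(1+\varepsilon)V/(1-2\varepsilon)\le3V/2$. In the first epoch $D\le\gamma\tau_0\norm{\ws}_\HH^2$. Hence, after a number of epochs that does not depend on $\theta$, we have $Q\le2V$ and $\beta D\le2\varepsilon V$. From then on,
\begin{equation}\label{eq:Qbar}
Q_i\le\bar Q_i:=2\varepsilon V\beta_i/\beta+(1+\varepsilon)V_i+2\varepsilon V/n,\qquad \sum_i\bar Q_i=(1+5\varepsilon)V .
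\end{equation}

\textbf{Cumulative bound}: Each such epoch adds at most $(1+\varepsilon)(1+5\varepsilon)V$ to $\sum_t\risk_t$. At most $\log T/\log\gamma+O(1)$ epochs begin by time $T$. Now use \eqref{eq:ratio}.

\textbf{Bound at a fixed time}: Let $T$ be large, and let $\tau$ be the scale of the epoch containing $T$. Since $\theta$ is uniform, $T/\tau$ has density $1/(s\log\gamma)$ on $[t_0,\gamma t_0)$. When $T/\tau\in[t_{i-1},t_i)$, the expected error given $\theta$ is at most $\bar Q_i/(\tau\alpha_i^2)$. Therefore
\[
T\risk_T\le\sum_i\int_{t_{i-1}}^{t_i}\frac{s\,\bar Q_i}{\alpha_i^2}\,\frac{ds}{s\log\gamma}=\frac{\sum_i\bar Q_i}{\log\gamma}\le(1+5\varepsilon)(\Lambda+\varepsilon).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:convex}]
Use the same $\K,\al,\gamma$, with $\varepsilon\le1/8$. Raise an {\em alarm} if $\norm{\bar\g_1}>\tau^{-1/4}$; recall that $\vv_1=\uu$. After an alarm, divide the rest of the epoch into $n'$ nearly equal batches, take $n'$ mini-batch gradient steps from $\uu$ with stepsize $1/L$, and start the next epoch at the result. Without an alarm, continue as in Algorithm~\ref{alg:main}. The constant $n'$ is chosen below, and $\tau_0$ is large enough that all batches are nonempty.

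For the analysis, run both continuations on independent samples and let the alarm select one. Constants and $o(1)$ terms, the latter as $\tau\to\infty$, are uniform in $\theta$. Let $r=\sqrt\tau\norm{\uu-\ws}_\HH$. Let $W$ be $\sqrt\tau$ times the sum of the norms of the mean noises of all batches in the epoch. By smoothness, every point $\vv$ produced by either continuation satisfies
\begin{equation}\label{eq:crude}
\sqrt\tau\norm{\vv-\ws}\le C(r+W),
\end{equation}
and only the earlier batches are needed on the right. Each batch has size $\Theta(\tau)$. The fourth moment assumption and induction over the batches therefore give $\norm{W}_{L^4}\le C(1+\norm{r}_{L^4}/\sqrt\tau)$.

\textbf{Bounded fourth moments}: An exact gradient step contracts the Euclidean distance to $\ws$ by $1-\mu/L$. So, for large $n'$, the gradient continuation gives $r^+\le r/2+CW$.

For the other continuation, write
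\[
\norm{\nabla f(\vv)-\HH(\vv-\ws)}\le\psi(\norm{\vv-\ws})\norm{\vv-\ws},
\]
where $\psi$ is bounded and nondecreasing, and $\psi(0+)=0$. Treat these remainders as extra noise in \eqref{eq:epoch}. Since $\sqrt\gamma\,|\al^\top\Sm_k\al|/\norm{\al}^2\le\sqrt\varepsilon$, we get
\[
r^+\le\sqrt\varepsilon\,r+CW+C\psi\big(C(r+W)/\sqrt\tau\big)(r+W).
\]
Suppose $r/\sqrt\tau\le\tau^{-1/5}$. The last term is $o(1)\,r$ when $W\le r$, and at most $CW$ otherwise. So $r^+\le r/2+CW$ for large $\tau$. Suppose instead that $r/\sqrt\tau>\tau^{-1/5}$. Since $\norm{\nabla f(\uu)}\ge\mu\norm{\uu-\ws}$, Chebyshev's inequality shows that the conditional probability of no alarm is $O(\tau^{-3/5})$. On that event we use \eqref{eq:crude}. Altogether,
\[
\norm{r^+}_{L^4}\le(1/2+o(1))\norm{r}_{L^4}+C .
\]
Thus $r$ and $W$ are bounded in $L^4$ over all epochs.

\textbf{Reduction to the quadratic case}: An alarm implies $C(r+W)>\tau^{1/4}$, so its probability is $o(1)$. By \eqref{eq:crude} and the Cauchy--Schwarz inequality, it changes $\tau\E\norm{\vv-\ws}_\HH^2$ by $o(1)$, both for each query and for the next starting point. Uniform integrability also shows that the remainders are $o(\tau^{-1/2})$ in $L^2$, that the expected noise covariances tend to $\Sigma$, and that
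\[
2\tau\,\E[f(\vv)-f(\ws)]=\tau\,\E\norm{\vv-\ws}_\HH^2+o(1).
\]
Hence \eqref{eq:Qi}, \eqref{eq:D} and \eqref{eq:Qbar} hold up to additive $o(1)$ terms, and the last step of the preceding proof applies.
\end{proof}

\section{Proofs of results in Section~\ref{sec:all}}

\begin{proof}[Proof of Theorem~\ref{thm:all}]
\textbf{Upper bound}: Repeat each query $m/B$ times to obtain batches of size $m$. The resulting oracle has the same $(\lambda_k,s_k)$ as $(\HH,\sigma^2\HH)$, and its initial error is $\norm{\ws}_\HH^2$. By the Gaussian fourth moment formula, it satisfies \eqref{eq:noise} with $R^2=3\tr\HH$. The constants of Theorem~\ref{thm:upper} are therefore independent of $m$ and $\U$. Apply its cumulative bound with $\lceil BT/m\rceil$ steps.

\textbf{Lower bound}: Fix the algorithm's seed and a small $\varepsilon'>0$. Put $\HH'=\HH\otimes\I_m$, $\w'=\ws\otimes\mathbf e_1$, $\uu_t=\U^\top\w_t$ and $\hh_t=\U^\top\g_t$.

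{\em Step 1: the law of a mini-batch gradient.} For a query $\uu$, let $\vv=\HH'^{1/2}(\uu-\w')$ and $s^2=\sigma^2+\norm{\vv}^2$. The response is $B^{-1}\HH'^{1/2}\sum_{i\le B}r_i\mathbf a_i$, where the whitened covariates $\mathbf a_i$ are standard Gaussian and the residuals satisfy
\[
r_i\sim\mathcal N(0,s^2),\qquad \mathbf a_i\mid r_i\sim\mathcal N(r_i\vv/s^2,\ \I-\vv\vv^\top/s^2).
\]
The last covariance has square root $\I-(1-\sigma/s)\hat\vv\hat\vv^\top$, where $\hat\vv=\vv/\norm{\vv}$. Writing $\sum_ir_i^2=s^2\chi^2$, we see that the response can be generated as
\[
\frac{\chi}{B}\,\HH'^{1/2}\Big[\big(\chi-\vartheta\langle\hat\vv,\bm\xi\rangle\big)\vv+s\,\bm\xi\Big],\qquad \vartheta=\frac{s-\sigma}{\norm{\vv}}\in[0,1].
\]
Here $\chi$ has the chi distribution with $B$ degrees of freedom, and $\bm\xi$ is an independent standard Gaussian vector. If $\vv=0$, take $\vartheta=0$ and any unit $\hat\vv$. We generate $\hh_t$ in this way from a fresh pair $(\chi_t,\bm\xi_t)$.

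By Gaussian concentration, the bounds $|\chi_t-\sqrt B|\le\varepsilon'\sqrt B$ and $|\langle\hat\vv_t,\bm\xi_t\rangle|\le\varepsilon'\sqrt B$ hold for all $t\le T$, except with probability $CTe^{-c\varepsilon'^2B}$. On this event,
\begin{equation}\label{eq:response}
\hh_t=c_t\big[\HH'(\uu_t-\w')+b_t\HH'^{1/2}\bm\xi_t\big],\qquad c_t>0,\quad b_t\ge\frac{\sigma}{(1+2\varepsilon')\sqrt B}.
\end{equation}

{\em Step 2: the span of the queries.} We construct standard Gaussian vectors $\zz_t$ such that $\zz_1,\bm\xi_1,\dots,\zz_T,\bm\xi_T$ are independent and
\begin{equation}\label{eq:span}
\uu_t\in\operatorname{span}(\hh_1,\dots,\hh_{t-1},\zz_1,\dots,\zz_t).
\end{equation}
Let $\mathcal F$ be the history of $(\w_s,\g_s,\uu_s,\hh_s,\zz_s,\chi_s,\bm\xi_s)$ for $s<t$, and let $\mathcal V$ be the span of the $\uu_s$ and $\hh_s$ with $s<t$. We maintain the following property: given $\mathcal F$, the matrix $\U$ is uniform among orthogonal matrices with the known restriction to $\mathcal V$. By invariance of Haar measure, the property survives when we reveal the image or preimage under $\U$ of a known vector and enlarge $\mathcal V$ accordingly. It also survives when we reveal fresh independent variables.

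The query $\w_t$ is determined by $\mathcal F$. So the component of $\uu_t$ in $\mathcal V^\perp$ has a known length and a uniform direction. If the length is zero, draw a fresh uniform direction. Multiply the direction by an independent chi variable with $\dim\mathcal V^\perp$ degrees of freedom, and add an independent standard Gaussian vector in $\mathcal V$. The result $\zz_t$ is standard Gaussian and independent of $\mathcal F$, and $\uu_t\in\mathcal V+\R\zz_t$. Next reveal $(\chi_t,\bm\xi_t)$, which determines $\hh_t$, and then $\g_t=\U\hh_t$. The property is maintained, and \eqref{eq:span} follows by induction.

{\em Step 3: a bound for all coefficients at once.} An eigenbasis of $\HH$ splits $\R^{md}$ into $d$ blocks $\R^m$. In each block, consider the $m\times(2T+1)$ matrix whose columns are $\mathbf e_1$ and the blocks of the vectors $\bm\xi_t/\sqrt m$ and $\zz_t/\sqrt m$. An $a\times b$ standard Gaussian matrix with $a\ge b$ has least singular value at least $\sqrt a-\sqrt b-x$ with probability at least $1-e^{-x^2/2}$ \citep[Theorem II.13]{DS01}. Apply this to the Gaussian columns with their first row deleted. That row has expected squared norm $2T/m\le2\delta$. For small $\delta$, it follows that with probability at least $1-\varepsilon$, all $d$ matrices have least singular value at least $1-\varepsilon'$ and \eqref{eq:response} holds.

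On this event, \eqref{eq:span} gives a strictly lower triangular $\K$ and a matrix $\mathbf J$ with
\[
\uu_t=-\sum_{s<t}K_{ts}\hh_s/c_s+\sum_{s\le t}J_{ts}\zz_s .
\]
Both matrices may depend on all the randomness. Consider a block with eigenvalue $\lambda_k$, in which $\w'$ equals $w^*\mathbf e_1$. Let $\mathbf X,\bm\Xi,\mathbf Z$ be the $T\times m$ matrices whose rows are the blocks of $\uu_t-\w'$, $\bm\xi_t$ and $\zz_t$. By \eqref{eq:response},
\[
\mathbf X=-w^*\Sm_k\one\,\mathbf e_1^\top-\sqrt{\lambda_k}\,\M_k\operatorname{diag}(b_t)\,\bm\Xi+\Sm_k\mathbf J\mathbf Z .
\]
The singular value bound, applied to each row, gives
\[
\lambda_k\norm{\mathbf X}_F^2\ge\Big(\frac{1-\varepsilon'}{1+2\varepsilon'}\Big)^2\Big(\lambda_k(w^*)^2\norm{\Sm_k\one}^2+\frac mB\sigma^2\lambda_k^2\norm{\M_k}_F^2\Big).
\]
Choose $j$ with $\PP_j\ws\neq0$, and let $\al=\sqrt{\lambda_jB/m}\,\norm{\PP_j\ws}\one$. Summing over the blocks,
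\[
\mathcal R_T\ge\Big(\frac{1-\varepsilon'}{1+2\varepsilon'}\Big)^2\,\frac mB\Big(\norm{\Sm_j\al}^2+V(\K)\Big).
\]
Lemma~\ref{lem:matrix} holds for every nilpotent $\K$, and $\norm{\al}^2$ is a fixed positive multiple of $BT/m$. Choosing $\varepsilon'$ and then $\delta$ small completes the proof.
\end{proof}

\section{Proofs of results in Section~\ref{sec:values}}

\begin{proof}[Proof of Theorem~\ref{thm:values}]
\textbf{Clustered case, lower bound}: Put $\ell=\log q$ and $a_k=s_k/\lambda_k^2=\sigma^2d_k$. Let $p$ be admissible, and let $h$ be the multiple of $\log_+|p|$ with $\int h\varrho\,dA=1$. Then $J(p)=1/h(0)$. By \eqref{eq:mean},
\[
h(z)\le|z/\lambda_k-1|^2/a_k\qquad\text{for all }z\text{ and }k .
\]
Let $h_k=\max_{|z|\le\lambda_k/\ell}h(z)$, so that $h_N\le(1+1/\ell)^2/a_N$.

For $k<N$, put $r_k=\ell^{-(N-k)/2}$, and consider the discs centered at $\lambda_k$ with radii $r_k\lambda_k$, $2\lambda_k$ and $\lambda_{k+1}/(2\ell)$. For large $q$, the second contains $\{|z|\le\lambda_k/\ell\}$, and the third lies in $\{|z|\le\lambda_{k+1}/\ell\}$. By the three circles theorem, the maximum of a subharmonic function on concentric discs is convex in the logarithm of the radius. Hence
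\[
h_k\le\frac{r_k^2}{a_k}+\frac{\log(2/r_k)}{\log(q/(2\ell r_k))}\,h_{k+1}=O(\ell^{-(N-k)})+(1+o(1))\frac{(N-k)\log\ell}{2\ell}\,h_{k+1}.
\]
By downward induction, and uniformly in $p$,
\[
h(0)\le h_1\le(1+o(1))\frac{(N-1)!}{a_N}\Big(\frac{\log\ell}{2\ell}\Big)^{N-1}.
\]

\textbf{Clustered case, upper bound}: Fix $\varepsilon>0$. Apply \eqref{eq:sgd} to the single eigenvalue $1$ with $a=1/2$. It gives a polynomial $p$ of degree one for which $\phi=\log|p|/\log p(0)$ satisfies
\[
\phi(0)=1,\qquad \phi(1)<0,\qquad \phi(x)\le1+C|x|,\qquad \frac1\pi\int_\C\frac{\phi_+(x)}{|x-1|^4}\,dA(x)\le1+\varepsilon .
\]
For $k<N$, now put $r_k=\ell^{-(N-k)/2}(\log\ell)^N$. Define positive numbers $v_k$ and $m_k$ recursively by
\[
v_k=v_1+\ell\sum_{j<k}(k-j)m_j\quad(k\le N),\qquad m_k=\frac{v_k}{\log(1/r_k)}\quad(k<N),
\]
and scale them so that $v_N=1$. Induction gives $v_{k+1}=(1+o(1))\ell m_k$. Thus
\[
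v_k=(1+o(1))\,(N-k)!\Big(\frac{\log\ell}{2\ell}\Big)^{N-k},
\]
and $1/q\le m_1\le\dots\le m_{N-1}=o(1)$ for large $q$. Let
\[
u(z)=v_1+\sum_{k<N}m_k\log|1-z/\lambda_k|+\phi(z/\lambda_N)-1,\qquad\text{so that }u(0)=v_1 .
\]
We have $\log|1-q^ix|\le i\ell+|x|$ for $i\ge1$, and $\log|1-q^ix|\le|x|/q$ for $i\le-1$. These bounds give
\[
u(\lambda_kx)\le m_k\Big(\log\frac{|x-1|}{r_k}+C'|x|\Big)\quad(k<N),\qquad u(\lambda_Nx)\le\phi(x)+o(1)\,|x| .
\]
In particular, $u<0$ near each eigenvalue. The set $E=\{u\le0\}$ is compact and symmetric. Outside it, $u$ is harmonic with logarithmic growth, so $u_+$ is a multiple of $g_E$.

The contribution of $\lambda_k$ to $\int u_+\varrho\,dA$ is $\frac{a_k}{\pi}\int u_+(\lambda_kx)|x-1|^{-4}dA(x)$. For $k<N$, splitting the integral at $|x-1|=1$ shows that it is $O(m_k/r_k^2)=o(1)$. For $k=N$, it is at most $a_N(1+\varepsilon)+o(1)$ by dominated convergence. Lemma~\ref{lem:green} gives $\Lambda\le(a_N(1+\varepsilon)+o(1))/v_1$. Since $\varepsilon$ is arbitrary, this matches the lower bound.

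\textbf{Wishart case}: Let $\mu_\rho$ be the Marchenko--Pastur law, with support $\mathcal I=[(1-\rho)^2,(1+\rho)^2]$, and put
\[
\varrho_\infty(z)=\frac1\pi\int\frac{\lambda^2}{|z-\lambda|^4}\,d\mu_\rho(\lambda).
\]
The assumptions imply that $\varrho/(\sigma^2d\,\varrho_\infty)\to1$ uniformly outside every neighborhood of $\mathcal I$.

The relations
\[
z=1+\rho^2-\rho(u+1/u)=-\frac{(\rho-u)(1-\rho u)}{u},\qquad b=\frac{\rho-u}{1-\rho u},\qquad |u|<1,
\]
identify $(\C\cup\{\infty\})\setminus\mathcal I$ conformally with the disc $|b|<1$. They send $z=0$ to $b=0$, and $z=\infty$ to $b=\rho$. In the variable $u$, the standard formula for the Stieltjes transform of $\mu_\rho$ reads
\[
\int\frac{d\mu_\rho(\lambda)}{\lambda-z}=\frac{u}{\rho(1-\rho u)} .
\]
Take imaginary parts, and divide by $\operatorname{Im}z=\rho\,(1-|u|^2)\operatorname{Im}u/|u|^2$. After multiplying by $|z|^2$, this yields
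\[
\int\frac{|z|^2}{|z-\lambda|^2}\,d\mu_\rho(\lambda)=\frac{|\rho-u|^2}{\rho^2(1-|u|^2)}=F(|b|^2),\qquad F(x)=\frac{1-\rho^2}{\rho^2}\cdot\frac{x}{1-x}.
\]
The Laplacian of $|z/(z-\lambda)|^2$ is $4\lambda^2|z-\lambda|^{-4}$. So $4\pi\varrho_\infty\,dA$ is the Laplacian measure of $F(|b|^2)$, and this measure is conformally invariant. In the variable $b$, the measure $\varrho_\infty\,dA$ is therefore rotation invariant, and it gives the disc $|b|<r$ the mass
\[
m(r)=r^2F'(r^2),\qquad\text{with}\quad m(\rho)=\frac1{1-\rho^2}.
\]

If $r<\rho$, the disc $|b|<r$ does not contain $z=\infty$. For every admissible $p$, the function $\log_+|p|$ is subharmonic on this disc, so its integral there against $\varrho_\infty$ is at least $m(r)\log|p(0)|$. Thus $\liminf\Lambda/(\sigma^2d)\ge m(r)$.

If $\rho<r<1$, let $E=\mathcal I\cup\{z:|b|\ge r\}$, which is allowed in \eqref{eq:intro} for large $d$. Then $g_E$ is the Green function of the disc $|b|<r$ with pole at $\rho$. It is superharmonic on that disc, so $\int g_E\varrho_\infty\,dA\le m(r)g_E(0)$. Lemma~\ref{lem:green} gives $\limsup\Lambda/(\sigma^2d)\le m(r)$. Letting $r\to\rho$ from both sides finishes the proof.
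\end{proof}

\end{document}
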